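\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ou}{\overline{u}}
\newcommand{\ov}{\overline{\mathbf{v}}}
\newcommand{\op}{\overline{p}}
\newcommand{\oO}{\overline{\Omega}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\na}{\nabla}
\newcommand{\pa}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{\bf Local exact controllability to nondegenerate nonnegative trajectories for a chemotaxis system with $n-1$ scalar controls}
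\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Hopf-Cole transform of a Keller-Segel model with logarithmic sensitivity on a smooth bounded domain of $\R^n$, with Dirichlet conditions and a positive boundary density. The control is localized in an arbitrary open set and acts only on the $n$ equations for the chemical variable. For $n\le3$ and with $n$ scalar controls, Tao and Zhang proved local exact controllability to small regular trajectories whose initial data obey sign conditions. We show that, for every $n\ge2$, $n-1$ scalar controls give local exact controllability to any bounded trajectory with nonnegative density that satisfies a nondegeneracy condition at one boundary point. This condition requires no smallness and holds for all the trajectories of Tao and Zhang. It can be dropped if the set of active components may be switched once, or if all $n$ controls are used. In a ball, $n-2$ controls with fixed directions never suffice.
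\end{abstract}

\noindent{\bf Key Words.} Exact controllability, chemotaxis, reduced number of controls, Carleman estimate

\noindent{\bf Mathematics Subject Classification (2020).} 35K55, 93B05, 93B07, 92C17

\section{Introduction and the main results}

Many cells steer their motion by sensing a chemical signal. When they consume the signal and respond to its logarithm, one is led to the Keller-Segel system \cite{KS}
\begin{equation}\label{KS}
u_t=\na\cdot(\na u-u\na\ln c),\qquad c_t=\Delta c-uc,
\end{equation}
written here with all physical constants equal to one. In models of angiogenesis \cite{LSN}, $u$ is the density of endothelial cells and $c$ is the concentration of a growth factor. The Hopf-Cole substitution $\bv=-\na\ln c$ (see \cite{LS}) removes the singularity at $c=0$ and turns (\ref{KS}) into a system of $n+1$ viscous conservation laws. Our subject is the control problem for this system introduced by Tao and Zhang \cite{TZ}.

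Throughout the paper, $\Omega\subset\R^n$ is a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outward unit normal $\nu$. We fix $T>0$, a constant $\op>0$ and a nonempty open set $\omega\subset\Omega$ with characteristic function $\chi_\omega$. We put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The controlled system is
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
u_t-\Delta u=\na\cdot(u\bv),&(x,t)\in Q,\\
\bv_t-\Delta\bv=\na(u-|\bv|^2)+\chi_\omega\bh,&(x,t)\in Q,\\
u=\op,\quad\bv=0,&(x,t)\in\Sigma,\\
(u,\bv)(x,0)=(u_0,\bv_0)(x),&x\in\Omega,
\end{array}\right.
\end{equation}
where $\bh=(h_1,\dots,h_n)$ is the control. As in \cite{TZ}, the field $\bv$ is not required to be a gradient. We use the same notation for spaces of scalar and of vector functions. A \emph{solution} of (\ref{sys}) is a weak solution with
$$(u-\op,\bv)\in L^\infty(Q)\cap C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega)).$$

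For Keller-Segel models with linear sensitivity, local controllability was obtained by Guo and Zhang \cite{GZ1,GZ2}. Chaves-Silva and Guerrero \cite{CG1,CG2} treated a control in the chemical equation, near trajectories with constant density. Recently Tao and Yang \cite{TY} proved small-time global controllability for a chemotaxis-fluid model with linear sensitivity, with boundary controls on all the unknowns. These works concern other systems. For (\ref{sys}), the best result we know of is that of \cite{TZ}, which we now describe.

We call \emph{nonnegative trajectory} any solution $(\ou,\ov)$ of the free system
\begin{equation}\label{free}
\left\{\begin{array}{ll}
\ou_t-\Delta\ou=\na\cdot(\ou\,\ov),&(x,t)\in Q,\\
\ov_t-\Delta\ov=\na(\ou-|\ov|^2),&(x,t)\in Q,\\
\ou=\op,\quad\ov=0,&(x,t)\in\Sigma,\\
(\ou,\ov)(x,0)=(\ou_0,\ov_0)(x),&x\in\Omega,
\end{array}\right.
\end{equation}
with $\ou_0\ge0$. No sign is imposed on $\ov$. Such trajectories are smooth up to the boundary for $t>0$ (see Section 2). Theorem 1.1 of \cite{TZ} assumes that
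\begin{equation}\label{TZ}
n\le3,\quad(\ou_0,\ov_0)\in H^4(\Omega),\quad\ou_0\ge\op,\quad\ov_0\ge0,\quad\|(\ou_0-\op,\ov_0)\|_{H^3(\Omega)}\ \text{is small}.
\end{equation}
It states that initial data with $u_0\ge0$ which are close to $(\ou_0,\ov_0)$ in $W^{2-2/r,r}(\Omega)$, $r>n+2$, can be driven to $(\ou,\ov)(T)$ while $u$ stays nonnegative. The control belongs to $L^r(Q)$ and has $n$ components.

We remove the assumptions (\ref{TZ}) and one component of the control. Let $e_1,\dots,e_n$ be the canonical basis of $\R^n$, and for a vector $\xi$ write $\xi'=(\xi_1,\dots,\xi_{n-1},0)$. For $n\ge2$, a trajectory is called \emph{nondegenerate} if there is one point $(x_*,t_*)\in\Sigma$ at which
\begin{equation}\label{ND}
\nu'\ne0,\qquad\nu_n\ne0,\qquad2\,\pa_\nu\ov'\ne\op\,\nu'.
\end{equation}
Our main result is the following.

\begin{theorem}\label{main}
Let $(\ou,\ov)$ be a nonnegative trajectory, and consider one of the following three situations.
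\begin{itemize}
\item[\rm(i)] $n\ge2$, the trajectory is nondegenerate, and the admissible controls are those with $h_n=0$.
\item[\rm(ii)] $n\ge2$, and the admissible controls are those with $\bh'=0$ for $t<T_0$ and $h_n=0$ for $t\ge T_0$. Here $T_0\in(0,T)$ is a suitable time, independent of $(u_0,\bv_0)$.
\item[\rm(iii)] $n\ge1$, and all controls are admissible.
\end{itemize}
Then there exist $\delta,C>0$ with the following property. For any $(u_0,\bv_0)\in L^\infty(\Omega)$ such that
$$d:=\|u_0-\ou_0\|_{L^\infty(\Omega)}+\|\bv_0-\ov_0\|_{L^\infty(\Omega)}\le\delta,$$
there is an admissible control with $\|\bh\|_{L^\infty(Q)}\le Cd$ for which (\ref{sys}) has a solution satisfying
$$u(\cdot,T)=\ou(\cdot,T),\qquad\bv(\cdot,T)=\ov(\cdot,T)\quad\text{in }\Omega.$$
If $u_0\ge0$, then $u\ge0$ in $Q$. In case {\rm(iii)}, $\delta$ and $C$ depend only on $\Omega$, $\omega$, $T$, $\op$ and an upper bound for $\|(\ou,\ov)\|_{L^\infty(Q)}$.
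\end{theorem}

In the plane, case (i) controls three equations by a single scalar function. The next theorem shows that the number $n-1$ in case (i) cannot be lowered for general domains.

\begin{theorem}\label{sharp}
Let $n\ge2$, let $\Omega$ be a ball, and let $E\subset\R^n$ be a subspace with $\dim E\le n-2$. There is a field $\bw\in C^\infty(\oO)$, vanishing on $\Gamma$, such that the following holds for every $T$, every $\omega\subseteq\Omega$, every trajectory and every $\varepsilon\ne0$. If $\bh\in L^2(Q)$ takes its values in $E$, then no solution of (\ref{sys}) with initial data $(\ou_0,\ov_0+\varepsilon\bw)$ satisfies $\bv(\cdot,T)=\ov(\cdot,T)$.
\end{theorem}

\begin{remark}
Every unit vector is the outward normal at some point of $\Gamma$. Hence the first two conditions in (\ref{ND}) define a nonempty open subset of $\Gamma$, and a degenerate trajectory must satisfy there, at all times, a Neumann condition in addition to the Dirichlet one.

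If $\ov$ and $\na\ov$ are continuous on $\overline Q$, it suffices to check (\ref{ND}) at $t=0$. It then holds whenever $\ov_0\cdot e_1\ge0$, whatever the size of the data. Indeed, at a point where $\nu=(e_1+e_n)/\sqrt2$ we have $2\pa_\nu\ov_0\cdot e_1\le0<\op\nu_1$. The trajectories of \cite{TZ} belong to $C([0,T];H^4(\Omega))$ with $n\le3$ and have $\ov_0\ge0$. So for $n=2,3$ all of them are covered by case {\rm(i)}.
\end{remark}

\begin{remark}
Since (\ref{sys}) is invariant under rotations, any unit vector can play the role of $e_n$. Like the theorem of \cite{TZ}, Theorem \ref{main} is local. In cases {\rm(i)} and {\rm(ii)}, the constants depend on the trajectory and are not explicit. Condition (\ref{ND}) is used only for the unique continuation property in Lemma \ref{UC}. We do not know whether it can be removed from case {\rm(i)}.
\end{remark}

Parabolic systems with first order couplings and fewer controls than equations were studied in \cite{Gu,DL1,DL2}, among others. With variable coefficients, controllability may fail even when the coupling is active in the control region \cite{DL2}. For the Fokker-Planck equation with a drift control, there are trajectories along which the number of components cannot be reduced \cite{DL3}.

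Controls with a vanishing component have mostly been considered for fluids. With $n-1$ controls, local controllability to Navier-Stokes trajectories was proved in \cite{FGIP2} under a geometric condition which makes $\omega$ touch the boundary. Null controllability with arbitrary $\omega$ was proved in \cite{CoG} for the Stokes system and, locally, in \cite{CaG} for the Navier-Stokes system. The nonlinear term of the latter allows a further reduction, see \cite{CL} and the recent preprint \cite{NS}. The obstruction in Theorem \ref{sharp} is an unobservable eigenfunction, as in the example of Lions and Zuazua \cite{LZ} for the Stokes system. Here it persists in the nonlinear problem, because the nonlinearity in the equation for $\bv$ is a gradient.

The proof in \cite{TZ} expresses the gradient of the first adjoint variable $\varphi$ through the second adjoint variable $\bpsi$. This is no longer possible when only $\bpsi'$ is observed. What remains is an overdetermined system for $\varphi$ whose coefficients depend on the trajectory. The main new point is that this system is of finite type somewhere in $\omega$ as soon as $\ov'\not\equiv0$. Indeed, a characteristic direction would lead to a Riccati equation or inequality along a straight segment, and this is incompatible with $\ov=0$ on $\Gamma$. We thus obtain observability up to a compact term, which is then removed by unique continuation.

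Several tools come from earlier work. Elimination by commutators belongs to the algebraic method of \cite{CL,DL1,DL2,DL3}. Applying a Carleman estimate to derivatives that have no boundary condition, and absorbing the boundary terms by parabolic regularity, is due to Guerrero \cite{Gu} and Coron and Guerrero \cite{CoG}. The compactness-uniqueness argument is classical, see \cite{BLR}. For the nonlinear problem we use a variant of the source term method of \cite{LTT} and the iteration of Graves \cite{Gr}.

Section 2 collects the properties of the trajectories. In Section 3 we prove the null controllability of the linearized system. Section 4 contains the proofs of Theorems \ref{main} and \ref{sharp}. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$.

\section{Regularity and positivity of the trajectory}

Let $J$ be an open interval. We say that a smooth function $f$ on $\Omega\times J$ is \emph{analytic in $x$} if, on each compact subset, $|\pa_x^\gamma f|\le L^{|\gamma|+1}|\gamma|!$ for some $L$ and all $\gamma$. The aim of this section is the following result.

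\begin{theorem}\label{reg}
A nonnegative trajectory belongs to $C^\infty(\oO\times(0,T])$, is analytic in $x$ in $Q$, and satisfies $\ou>0$ on $\oO\times(0,T]$. On $\oO\times[T/2,T]$, the function $1/\ou$ and each derivative of $(\ou,\ov)$ have bounds which depend on the trajectory only through an upper bound for its $L^\infty(Q)$ norm.
\end{theorem}

We need two lemmas.

\begin{lemma}\label{pos}
Every solution of (\ref{sys}) with $u_0\ge0$ satisfies $u\ge0$ in $Q$.
\end{lemma}

\begin{proof}
Since $\op>0$, the function $u^-=\max\{-u,0\}$ belongs to $L^2(0,T;H^1_0(\Omega))$. Testing the first equation with $-u^-$ gives
$$\frac12\frac d{dt}\|u^-\|^2+\|\na u^-\|^2\le\|\bv\|_{L^\infty(Q)}\|u^-\|\,\|\na u^-\|.$$
Young's and Gronwall's inequalities yield $u^-=0$.
\end{proof}

The second lemma is of a classical type (see \cite{Fr}). We include a proof of the form we use.

\begin{lemma}\label{ana}
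Let $Y$ be a smooth vector solution of $Y_t-\Delta Y=\sum_{i=1}^nA_i\pa_iY$ in $\Omega\times J$. Suppose that the matrices $A_i$ are either analytic in $x$ or affine functions of $Y$. Then $Y$ is analytic in $x$.
\end{lemma}

\begin{proof}
Let $K_r=\{|x-x_0|\le R-r,\ 0\le t_0-t\le(R-r)^2\}$, where $R\le1$ and $K_0\subset\Omega\times J$. Set
$$|f|_{k,r}=\max_{|\gamma|=k}\sup_{K_r}|\pa_x^\gamma f|,\qquad m_k(f)=\frac1{k!}\sup_{0<r<R}r^k|f|_{k,r}<\infty.$$
The interior gradient estimate for the heat equation gives, for $0<\varrho<r$,
$$|Y|_{k+1,r}\le C\varrho^{-1}|Y|_{k,r-\varrho}+C\varrho\,\Big|\sum_iA_i\pa_iY\Big|_{k,r-\varrho}.$$
Take $\varrho=\varepsilon r/(k+1)$ with $0<\varepsilon\le1/2$, so that $(r/(r-\varrho))^{k+1}\le2$. With $A=(A_1,\dots,A_n)$, Leibniz' rule yields
$$m_{k+1}(Y)\le\frac C\varepsilon m_k(Y)+\frac{C\varepsilon}{k+1}\sum_{j=0}^km_j(A)\,m_{k+1-j}(Y),$$
where $C$ does not depend on $k$ or $\varepsilon$.

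We show by induction that $m_k(Y)\le ML^k$, with $M=1+m_0(Y)$ and $L$ large. If this holds up to order $k$, then under either hypothesis $m_j(A)\le M'L^j$ for $j\le k$, where $M'$ is independent of $k$ and of the large number $L$. Choose $\varepsilon$ with $C\varepsilon M'\le1/4$, and then $L\ge2C/\varepsilon$. We get $m_{k+1}(Y)\le\frac14m_{k+1}(Y)+\frac34ML^{k+1}$, which closes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reg}]
Each component of $U=(\ou-\op,\ov)$ solves a heat equation with zero boundary values whose right-hand side is the divergence of a bounded field. By the $L^p$ theory, $\na U\in L^p(\Omega\times(\varepsilon,T))$ for all $p<\infty$ and $\varepsilon>0$. The system can therefore be written as $U_t-\Delta U=\sum_iA_i(U)\pa_iU$ with affine $A_i$. Repeated use of the $W^{2,1}_p$ and Schauder estimates \cite[Chapter IV]{LSU}, with cutoffs in time, gives the smoothness and the bounds on the derivatives. Analyticity follows from Lemma \ref{ana}.

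By Lemma \ref{pos}, $\ou\ge0$. If $\ou$ vanished at a point $(x,t)\in\Omega\times(0,T]$, the strong maximum principle would give $\ou(\cdot,t)\equiv0$, in contradiction with $\ou=\op$ on $\Gamma$.

Finally, a sequence of nonnegative trajectories bounded in $L^\infty(Q)$ has a subsequence converging in $C^2(\oO\times[T/4,T])$. The same argument shows that the density of the limit is positive on $\oO\times[T/2,T]$. This proves the uniform bound for $1/\ou$.
\end{proof}

\begin{corollary}\label{const}
Let $n\ge2$. If a nonnegative trajectory satisfies $\ov'=0$ in $\Omega\times J$ for an open interval $J\subset(0,T)$, then $(\ou,\ov)=(\op,0)$ in $\Omega\times J$.
\end{corollary}

\begin{proof}
Write $\ov=we_n$. The first component of the equation for $\ov$ reads $\pa_1(\ou-w^2)=0$, so $\ou=\op+w^2$ by the boundary conditions. The last component then gives $w_t=\Delta w$, and the equation for $\ou$ becomes $-2|\na w|^2=\pa_n(\ou w)$. Integrating over $\Omega$, we find $\na w=0$, hence $w=0$.
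\end{proof}

\section{Null controllability of the linearized system}

In this section we fix a nonnegative trajectory and one of the cases of Theorem \ref{main}. Let $\Pi=\Pi(t)$ be the orthogonal projection onto the admissible directions. Thus $\Pi\xi=\xi'$ in case (i) and $\Pi\xi=\xi$ in case (iii). In case (ii), $\Pi\xi=\xi_ne_n$ for $t<T_0$ and $\Pi\xi=\xi'$ for $t\ge T_0$, where $T_0$ is chosen in Lemma \ref{red} below.

For $W=(y,\bz)\in\R\times\R^n$ and $1\le i\le n$, define
$$A_iW=\big(\overline v_iy+\ou z_i,\ (y-2\ov\cdot\bz)e_i\big),\qquad G_i(W)=(yz_i,\ -|\bz|^2e_i).$$
We study the linear system
\begin{equation}\label{lin}
\left\{\begin{array}{ll}
W_t-\Delta W=\sum_{i=1}^n\pa_i(A_iW+g_i)+(0,\chi_\omega\bh),&(x,t)\in Q,\\
W=0,&(x,t)\in\Sigma,\\
W(x,0)=W_0(x),&x\in\Omega.
\end{array}\right.
\end{equation}
The pair $(u,\bv)$ solves (\ref{sys}) if and only if $W=(u-\ou,\bv-\ov)$ solves (\ref{lin}) with $W_0=(u_0-\ou_0,\bv_0-\ov_0)$ and $g=G(W)$.

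\begin{proposition}\label{wp}
For bounded $W_0$, $g$ and $\bh$, system (\ref{lin}) has a unique solution in $C([0,T];L^2(\Omega))\cap L^2(0,T;H_0^1(\Omega))$. It satisfies
$$\|W\|_{L^\infty(Q)}+\|W\|_{L^2(0,T;H^1_0(\Omega))}\le C\big(\|W_0\|_{L^\infty(\Omega)}+\|g\|_{L^\infty(Q)}+\|\bh\|_{L^\infty(Q)}\big),$$
where $C$ depends only on $\Omega$, $T$ and a bound for $\|(\ou,\ov)\|_{L^\infty(Q)}$.
\end{proposition}

\begin{proof}
The Gaussian bound for the gradient of the Dirichlet heat kernel \cite[Chapter IV, \S16]{LSU} gives $\|e^{t\Delta}\pa_if\|_{L^\infty}\le Ct^{-1/2}\|f\|_{L^\infty}$ for $0<t\le T$. Duhamel's formula therefore defines a contraction in $L^\infty$ on time intervals of a fixed length. This yields a solution with the $L^\infty$ bound. Its right-hand side lies in $L^2(0,T;H^{-1}(\Omega))$, and the energy estimate gives the other bound and uniqueness.
\end{proof}

For a weight $\rho=\rho(t)\ge0$, let $\|f\|_\rho$ be the least $M$ such that $|f|\le M\rho$ a.e.\ in $Q$. The controllability result for (\ref{lin}) is the following.

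\begin{theorem}\label{null}
There exist $T_2\in(0,T)$ and $c,C_*>0$ such that the following holds with
$$\rho(t)=e^{-c/(T_2-t)^4}\quad(t<T_2),\qquad\rho(t)=0\quad(t\ge T_2).$$
If $W_0\in L^\infty(\Omega)$ and $\|g\|_{\rho^2}<\infty$, there is a control $\bh=\Pi\bh$ for which the solution of (\ref{lin}) satisfies
\begin{equation}\label{cost}
\|W\|_\rho+\|\bh\|_\rho\le C_*\big(\|W_0\|_{L^\infty(\Omega)}+\|g\|_{\rho^2}\big).
\end{equation}
In particular $W(\cdot,T)=0$.
\end{theorem}

Put $P=\pa_t+\Delta$. For $0<b<T$, the adjoint system is $PZ=\sum_iA_i^\top\pa_iZ$ in $\Omega\times(0,b)$. With $Z=(\varphi,\bpsi)$ and $\sigma=\na\cdot\bpsi$, it reads
\begin{equation}\label{adj}
\left\{\begin{array}{ll}
P\varphi=\ov\cdot\na\varphi+\sigma,&(x,t)\in\Omega\times(0,b),\\
P\bpsi=\ou\na\varphi-2\ov\sigma,&(x,t)\in\Omega\times(0,b),\\
Z=0,&(x,t)\in\Gamma\times(0,b),\\
Z(\cdot,b)\in L^2(\Omega).
\end{array}\right.
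\end{equation}
Differentiation gives
\begin{equation}\label{closed}
P\na\varphi=\na(\ov\cdot\na\varphi)+\na\sigma,\qquad P\sigma=\na\cdot(\ou\na\varphi-2\ov\sigma).
\end{equation}
By Theorem \ref{reg} and Lemma \ref{ana} with time reversed, $Z$ is smooth on $\oO\times(0,b)$ and analytic in $x$. We shall use the standard smoothing estimate
\begin{equation}\label{smooth}
\|Z(t)\|_{H^j(\Omega)}\le C_{j,\varepsilon}(t'-t)^{-j/2}\|Z(t')\|,\qquad0<\varepsilon\le t<t'\le b,\quad j\ge0.
\end{equation}
It follows from the energy estimate and from $L^2$ parabolic regularity applied with nested time cutoffs of scale $t'-t$. The constant does not depend on $b$.

Theorem \ref{null} rests on the following observability inequality.

\begin{theorem}\label{obs}
There exist $0<T_1<T_2<T$ and $C>0$ such that, whenever $T_1\le t<b\le T_2$, every solution of (\ref{adj}) satisfies
\begin{equation}\label{obsineq}
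\|Z(t)\|\le Ce^{C/(b-t)^4}\|\Pi\bpsi\|_{L^1(\omega\times(0,b))}.
\end{equation}
\end{theorem}

We prepare the proof by recalling the Carleman estimate of Fursikov and Imanuvilov \cite{FI}, with the time weight used in \cite{FGIP1,Gu} and with the parameter $\lambda$ of those papers fixed. For $0<b-a\le1$ and $s\ge1$, set
$$\vartheta(t)=\frac{(t-a)(b-t)}{b-a},\qquad\mu(t)=s\,\vartheta(t)^{-4},\qquad\tau(t)=\mu(t)^{-5/4},\qquad a<t<b.$$
We have $\mu\ge256s$, $|\vartheta'|\le1$, $\vartheta\le b-t$ and $\tau\le\vartheta/\mu$. Hence, with an absolute constant $C$,
\begin{equation}\label{slow}
|\mu'|\le4\mu^{5/4},\qquad t+\tau(t)<b,\qquad|\mu(t')-\mu(t)|\le C\quad\text{for }t\le t'\le t+\tau(t).
\end{equation}

\begin{lemma}[\cite{FI}]\label{FI}
Let $B$ be an open ball with $\overline B\subset\Omega$. There exist constants $C,s_0$, independent of $a$ and $b$, and a positive function $\alpha\in C^\infty(\oO)$ with
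$$\alpha=\alpha^*:=\max_{\oO}\alpha\ \text{ on }\Gamma,\qquad\na\alpha\ne0\ \text{ on }\oO\setminus B,$$
such that, for $s\ge s_0$ and $V\in L^2(a,b;H^2(\Omega)\cap H_0^1(\Omega))\cap H^1(a,b;L^2(\Omega))$,
$$\int_a^b\!\!\int_\Omega e^{-2\mu\alpha}\big(\mu|\na V|^2+\mu^3|V|^2\big)\le C\int_a^b\!\!\int_\Omega e^{-2\mu\alpha}|PV|^2+C\int_a^b\!\!\int_Be^{-2\mu\alpha}\mu^3|V|^2.$$
\end{lemma}

By a cutoff in time, the estimate remains true if $V$ has this regularity only locally in $(a,b)$ and $\|V(t)\|$ is bounded by a power of $\mu(t)$. We write $\alpha_*=\min_{\oO}\alpha>0$. The next lemma needs no boundary condition and follows the idea of \cite{CoG}.

\begin{lemma}\label{gain}
Let $k\ge1$, and let $Y\in C^\infty(\oO\times(a,b))$ solve
\begin{equation}\label{Ysys}
PY=\sum_{i=1}^nK_i\pa_iY+K_0Y,
\end{equation}
where the matrices $K_i$ are bounded together with their space derivatives up to order $k$. Suppose that $\|Y(t)\|_{H^k(\Omega)}$ is bounded by a power of $\mu(t)$. Then, for $s\ge s_1$,
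\begin{equation}\label{gainineq}
\int_a^b\mu^{2k+3}e^{-2\mu\alpha^*}\|Y\|^2dt\le C\int_a^b\mu^{2k+3}e^{-2\mu\alpha_*}\|Y\|_{H^k(B)}^2dt+C\int_a^b\mu^4e^{-2\mu\alpha^*}\|Y\|^2_{H^{k+1}(\Omega)}dt.
\end{equation}
Here $s_1$ and $C$ depend only on $\Omega$, $B$, $k$ and the bounds on the $K_i$.
\end{lemma}

\begin{proof}
The vector $Y^k=(\pa_x^\gamma Y)_{|\gamma|\le k}$ satisfies $|PY^k|\le C(|Y^k|+|\na Y^k|)$. Take $\eta\in C^\infty(\R;[0,1])$ with $\eta=0$ on $(-\infty,1/2]$ and $\eta=1$ on $[1,\infty)$. Put
$$V=\eta\big(\mu(\alpha^*-\alpha)\big)Y^k,\qquad S=\{(x,t):\mu(\alpha^*-\alpha)\le1\}.$$
Then $V$ vanishes on $\Gamma$ and equals $Y^k$ outside $S$. By (\ref{slow}),
$$|PV|\le C(|V|+|\na V|)+C\mu^2\chi_S(|Y^k|+|\na Y^k|).$$
On $S$ we have $e^{-2\mu\alpha}\le e^2e^{-2\mu\alpha^*}$. Lemma \ref{FI} thus gives, for large $s$,
\begin{equation}\label{g1}
\int_a^b\!\!\int_\Omega e^{-2\mu\alpha}\mu^3|Y^k|^2\le C\int_a^b\!\!\int_Be^{-2\mu\alpha}\mu^3|Y^k|^2+C\int_a^b\mu^4e^{-2\mu\alpha^*}\|Y\|^2_{H^{k+1}(\Omega)}dt.
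\end{equation}

Next, let $f\in H^1(\Omega)$. Since $\pa_\nu\alpha\ge0$, the integral of $\na\cdot(e^{-2\mu\alpha}f^2\na\alpha)$ over $\Omega$ is nonnegative, that is,
$$2\mu\int_\Omega e^{-2\mu\alpha}|\na\alpha|^2f^2\le\int_\Omega e^{-2\mu\alpha}\big(f^2\Delta\alpha+2f\na f\cdot\na\alpha\big).$$
For large $s$ this implies
$$\mu^2\int_\Omega e^{-2\mu\alpha}f^2\le C\int_\Omega e^{-2\mu\alpha}|\na f|^2+C\mu^2\int_Be^{-2\mu\alpha}f^2.$$
Iterating $k$ times, we obtain
$$\mu^{2k}\int_\Omega e^{-2\mu\alpha}|Y|^2\le C\int_\Omega e^{-2\mu\alpha}|Y^k|^2+C\mu^{2k}\int_Be^{-2\mu\alpha}|Y^k|^2.$$
Multiply by $\mu^3$, integrate in time, and use (\ref{g1}) and $\alpha_*\le\alpha\le\alpha^*$.
\end{proof}

We now examine what the observation of $\bpsi'$ tells us about $\varphi$. Let $n\ge2$ and
$$\beta=\frac{2\ov'}{\ou}.$$
This field is smooth on $\oO\times(0,T]$ and vanishes on $\Sigma$. For each $t\in(0,T)$ it is real analytic in $\Omega$. By (\ref{adj}),
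\begin{equation}\label{key}
(\na\varphi)'-\beta\sigma=\ou^{-1}P\bpsi'.
\end{equation}
Let $e$ be a constant unit vector orthogonal to $e_n$, and write $\beta_e=\beta\cdot e$. Consider the following homogeneous polynomials in $\xi\in\mathbb C^n$, where the dot product is bilinear:
\begin{align*}
r_{il}(x,t,\xi)&=\beta_i\xi_l-\beta_l\xi_i\qquad(1\le i,l\le n-1),\\
q_e(x,t,\xi)&=(e\cdot\xi)\,\big(e-2\na\beta_e+3\beta_e\ov\big)\cdot\xi-\ou\,\beta_e^2\,\xi\cdot\xi.
\end{align*}
Let $\cH=\xi\cdot\na_x$, and let $\mathcal F_e$ be the family formed by all the $r_{il}$, all the $\cH r_{il}$, and the $\cH^jq_e$ for $j\ge0$. These will be the principal symbols of equations satisfied by $\varphi$.

\begin{lemma}\label{nozero}
Let $t\in(0,T)$ be such that $\ov'(\cdot,t)\not\equiv0$. Then there is $x\in\Omega$ with $\beta(x,t)\ne0$ such that, for $e=\beta(x,t)/|\beta(x,t)|$, the polynomials of $\mathcal F_e$ at $(x,t)$ have no common zero in $\mathbb C^n\setminus\{0\}$.
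\end{lemma}

\begin{proof}
We omit the variable $t$. Let $D=\{x\in\Omega:\beta(x)\ne0\}$, and let $\widehat\beta=\beta/|\beta|$ on $D$. Suppose that the conclusion fails at every point of $D$.

Fix $x\in D$, put $e=\widehat\beta(x)$, and let $\xi\ne0$ be a common zero. The equations $r_{il}=0$ give $\xi'\in\mathbb Ce$. If $\xi'=0$, then $q_e(x,\xi)=-\ou|\beta|^2\xi_n^2\ne0$, which is excluded. By homogeneity we may thus assume that $\xi=e+\zeta e_n$ with $\zeta\in\mathbb C$.

\medskip\noindent{\bf Step 1.} We show that $\zeta$ is not real. Suppose that it is, and let $f(\lambda)=\beta_e(x+\lambda\xi)$. We have $f(0)>0$, and $\beta=0$ on $\Gamma$. So $f$ has a first positive zero $\lambda_0$, and $x+\lambda\xi\in\Omega$ for $0\le\lambda<\lambda_0$. Clearly $f'(\lambda_0)\le0$. The function
\begin{equation}\label{ric}
\lambda\mapsto q_e(x+\lambda\xi,\xi)=1-2f'+3(\ov\cdot\xi)f-\ou|\xi|^2f^2
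\end{equation}
is analytic on $[0,\lambda_0)$. Its $j$-th derivative at $0$ is $\cH^jq_e(x,\xi)=0$, so it vanishes identically. Letting $\lambda\to\lambda_0$, we get $f'(\lambda_0)=1/2$, a contradiction.

\medskip\noindent{\bf Step 2.} The real quadratic polynomial $z\mapsto q_e(x,e+ze_n)$ has leading coefficient $-\ou|\beta|^2<0$ and the nonreal root $\zeta$. It is therefore negative on $\R$. In particular,
\begin{equation}\label{neg}
q_e(x,e)<0\qquad\text{for all }x\in D,\ \ e=\widehat\beta(x).
\end{equation}
Moreover, the equations $\cH r_{il}=0$ say that $\pa_e\beta+\zeta\pa_n\beta\in\mathbb Ce$ at $x$. Since $\beta$ is real and $\zeta$ is not, $\pa_e\beta(x)$ is parallel to $e$. Hence $(\widehat\beta\cdot\na)\widehat\beta=0$ at every point of $D$, and the integral curves of $\widehat\beta$ are straight segments.

Now take $x\in D$ and $e=\widehat\beta(x)$. Let $\lambda_0$ be the first $\lambda>0$ with $x+\lambda e\notin D$. Then $\widehat\beta(x+\lambda e)=e$ for $0\le\lambda<\lambda_0$. The function $f(\lambda)=\beta_e(x+\lambda e)$ is positive on $[0,\lambda_0)$ and vanishes at $\lambda_0$, so $f'(\lambda_0)\le0$. By (\ref{neg}), the expression (\ref{ric}) with $\xi=e$ is negative on $[0,\lambda_0)$. Letting $\lambda\to\lambda_0$ gives $f'(\lambda_0)\ge1/2$, which is again a contradiction.
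\end{proof}

\begin{lemma}\label{finite}
Let $n\ge2$, and let $J\subset(0,T)$ be an open interval with $\ov'\not\equiv0$ in $\Omega\times J$. There exist an interval $[T_0,T_2]\subset J$ with $0<T_2-T_0\le1$, and a ball $B$ with $\overline B\subset\omega$, having the following property. For every $k$ there are $N$ and $C$ such that, for $T_0<t<b\le T_2$, all solutions of (\ref{adj}) satisfy
$$\|\varphi\|_{C^k(\overline B\times[T_0,t])}\le C\big(\|\bpsi'\|_{C^N(\overline B\times[T_0,t])}+\|Z(T_0)\|_{C^N(\oO)}\big).$$
\end{lemma}

\begin{proof}
Choose $t_1\in J$ with $\ov'(\cdot,t_1)\not\equiv0$, and let $x_1$ and $e$ be given by Lemma \ref{nozero}. The vector $e$ stays fixed from now on.

\medskip\noindent{\bf Step 1.} We derive equations for $\varphi$ in the open set $\{(x,t)\in Q:\beta_e\ne0\}$. Write $F_1\sim F_2$ if $F_1-F_2$ is obtained from $\bpsi'$ by a linear differential operator in $(x,t)$ with smooth coefficients, independent of $Z$ and $b$. This relation is preserved by differentiation and by multiplication by smooth functions. By (\ref{key}) and (\ref{adj}),
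\begin{equation}\label{L}
(\na\varphi)'\sim\beta\sigma,\qquad\sigma\sim\beta_e^{-1}\pa_e\varphi,\qquad\mathcal L\varphi:=P\varphi-\ov\cdot\na\varphi-\beta_e^{-1}\pa_e\varphi\sim0.
\end{equation}
Call a homogeneous polynomial $p(x,t,\xi)$ of degree $m$ \emph{observed} if $R\varphi\sim0$ for some operator $R$ which contains only space derivatives and has the form $p(x,t,\na)$ plus terms of order less than $m$. We claim that all the members of $\mathcal F_e$ are observed.

For $r_{il}$ this follows from the first relation in (\ref{L}). Next apply $P$ to $\pa_e\varphi-\beta_e\sigma\sim0$ and use (\ref{closed}). We find that
$$\ov\cdot\na\pa_e\varphi+(e-2\na\beta_e+2\beta_e\ov)\cdot\na\sigma-\ou\beta_e\Delta\varphi$$
is equivalent to a linear combination of $\sigma$ and $\na\varphi$ with smooth coefficients. Multiplying by $\beta_e$ and substituting $\sigma\sim\beta_e^{-1}\pa_e\varphi$, we see that $q_e$ is observed.

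Finally, let $p$ be observed, with operator $R$. Then $[\mathcal L,R]\varphi=\mathcal LR\varphi-R\mathcal L\varphi\sim0$. The commutator contains no time derivative, its order is at most $m+1$, and its part of order $m+1$ has symbol $2\cH p$. So $\cH p$ is observed, and the claim follows.

\medskip\noindent{\bf Step 2.} We move to the control region. By Lemma \ref{nozero} and Hilbert's Nullstellensatz, the ideal generated by $\mathcal F_e$ at $(x_1,t_1)$ contains all the homogeneous polynomials of some degree $m\ge1$. Let $p_1,\dots,p_\iota$ be the members of $\mathcal F_e$ whose degrees $m_j$ are at most $m$. (The degrees of $r_{il}$, $\cH r_{il}$ and $\cH^jq_e$ are counted as $1$, $2$ and $j+2$.) Consider the linear map
$$(c_1,\dots,c_\iota)\mapsto\sum_jc_j(\xi)\,p_j(x,t,\xi),$$
where $c_j$ is a homogeneous polynomial of degree $m-m_j$. At $(x_1,t_1)$ it is onto the homogeneous polynomials of degree $m$. So its matrix has a minor $\Theta(x,t)$, of size equal to the dimension of that space, with $\Theta(x_1,t_1)\ne0$.

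The coefficients of the $p_j$ are smooth in $Q$ and real analytic in $x$ on the whole of $\Omega$. Thus $(\beta_e\Theta)(\cdot,t_1)$ is a nonzero analytic function on the connected set $\Omega$, and it cannot vanish identically in $\omega$. By continuity, we can choose $B$ and $[T_0,T_2]$ as in the statement so that $\beta_e\Theta\ne0$ on $\overline B\times[T_0,T_2]$.

\medskip\noindent{\bf Step 3.} Near this cylinder, Cramer's rule expresses each monomial $\xi^\gamma$ with $|\gamma|=m$ as $\sum_jc_j(x,t,\xi)p_j(x,t,\xi)$, with smooth coefficients. By Step 1, $\xi^\gamma$ is observed. Put $\Phi=(\pa_x^\gamma\varphi)_{|\gamma|<m}$. By induction on the order, each space derivative of $\varphi$ is equivalent to a linear combination of the components of $\Phi$ with smooth coefficients. Since $\mathcal L\varphi\sim0$, the same is true of each derivative of $\varphi$ in $(x,t)$.

In particular $\Phi_t\sim K(x,t)\Phi$ for a smooth matrix $K$. For each fixed $x\in\overline B$, Gronwall's inequality gives
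$$|\Phi(x,t)|\le C\big(|\Phi(x,T_0)|+\|\bpsi'\|_{C^N(\overline B\times[T_0,t])}\big).$$
The estimate of the other derivatives follows, after increasing $N$.
\end{proof}

We can now choose the quantity to which Lemma \ref{gain} will be applied.

\begin{lemma}\label{red}
There exist an interval $I=[T_0,T_2]\subset(0,T)$ with $0<T_2-T_0\le1$, a ball $B$ with $\overline B\subset\omega$, and a differential operator $\mathcal D$ in $x$, of order at most two and with constant coefficients, with the following properties. For $T_0<t<b\le T_2$ and any solution of (\ref{adj}), let $Y=\mathcal DZ$. Then:
\begin{itemize}
\item[\rm(a)] $Y$ solves a system (\ref{Ysys}) with fixed coefficients in $C^\infty(\oO\times I)$.
\item[\rm(b)] $\|Z(t)\|^2\le C\|Y(t)\|\,\|Z(t)\|_{H^4(\Omega)}$.
\item[\rm(c)] For every $k$ there are $N$ and $C$ such that
$$\|Y(t)\|_{H^k(B)}\le C\big(\|\Pi\bpsi\|_{C^N(\overline B\times[T_0,t])}+\|Z(T_0)\|_{C^N(\oO)}\big).$$
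\end{itemize}
The constants do not depend on $Z$, $t$ or $b$. In case {\rm(i)}, (\ref{ND}) holds at $(x_*,t)$ for all $t\in I$. In case {\rm(iii)}, the last term in {\rm(c)} can be omitted.
\end{lemma}

\begin{proof}
Put $\mathcal E=\|Y\|^{1/2}\|Z\|_{H^4(\Omega)}^{1/2}$. Since $\mathcal D$ has order at most two, interpolation gives $\|Y\|_{H^1(\Omega)}\le C\mathcal E$. We also use Poincar\'e's inequality in one direction: $\|f\|\le C\|\pa_if\|$ for $f\in H^1_0(\Omega)$.

In case (iii), take $I=[T/2,T/2+\min\{1,T/4\}]$, any ball $B$ with $\overline B\subset\omega$, and $Y=(\na\varphi,\sigma,\bpsi)$. Then (a) follows from (\ref{adj}) and (\ref{closed}), (b) from Poincar\'e's inequality, and (c) from $\ou\na\varphi=P\bpsi+2\ov\,\na\cdot\bpsi$.

In case (i), let $J$ be an open interval around $t_*$ on which (\ref{ND}) holds at $x_*$. In case (ii), let $J=(0,T)$. In both cases $\Pi\bpsi=\bpsi'$ on $I$. There are two possibilities.

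Suppose first that $\ov'\not\equiv0$ in $\Omega\times J$. Take $I$ and $B$ from Lemma \ref{finite}, and let $Y=(\na\varphi,\sigma,\bpsi')$. Again (a) follows from (\ref{adj}) and (\ref{closed}). Since $\pa_n\psi_n=\sigma-\na\cdot\bpsi'$, we have $\|Z\|\le C\|Y\|_{H^1(\Omega)}$, which gives (b). Property (c) follows from Lemma \ref{finite} and $\sigma=P\varphi-\ov\cdot\na\varphi$.

Suppose next that $\ov'=0$ in $\Omega\times J$. Then $(\ou,\ov)=(\op,0)$ there, by Corollary \ref{const}. Take any $I\subset J$ and any $B$ as in the statement, and let $Y=\pa_1(\varphi,\na\varphi,\sigma,\bpsi')$. The coefficients in (\ref{adj}) and (\ref{closed}) are constant, so (a) holds. The identities $\op\,\pa_1\varphi=P\psi_1$ and $\pa_1\sigma=P\pa_1\varphi$ give (c).

It remains to prove (b) in this last situation. We have $\|\varphi\|+\|\bpsi'\|\le C\|Y\|$, and so $\|\varphi\|_{H^2(\Omega)}+\|\bpsi'\|_{H^2(\Omega)}\le C\mathcal E$ by interpolation. The function $\varphi_t$ vanishes on $\Gamma$ and $\pa_1\varphi_t=\pa_1\sigma-\na\cdot\pa_1\na\varphi$. Thus $\|\varphi_t\|\le C\|Y\|_{H^1(\Omega)}\le C\mathcal E$. Finally $\pa_n\psi_n=\varphi_t+\Delta\varphi-\na\cdot\bpsi'$, whence $\|\psi_n\|\le C\mathcal E$.
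\end{proof}

The last ingredient is a unique continuation property.

\begin{lemma}\label{UC}
Consider case {\rm(i)} or {\rm(ii)}, and let $T_0<b\le T_2$. Let $Z\in C^\infty(\oO\times(0,b))$ satisfy the equations and the boundary condition in (\ref{adj}). If $\Pi\bpsi=0$ in $\omega\times(0,b)$, then $Z(T_0)=0$.
\end{lemma}

\begin{proof}
By analyticity in $x$, $\Pi\bpsi=0$ in $\Omega\times(0,b)$.

In case (ii), $\psi_n$ vanishes before $T_0$ and $\bpsi'$ vanishes after $T_0$. As $Z$ is smooth, $\bpsi=\bpsi_t=0$ at $t=T_0$. The second equation of (\ref{adj}) gives $\na\varphi(T_0)=0$, and so $Z(T_0)=0$.

In case (i), (\ref{ND}) holds on $\Gamma_0\times I$ for a neighborhood $\Gamma_0$ of $x_*$ in $\Gamma$. By (\ref{key}),
\begin{equation}\label{key0}
(\na\varphi)'=\beta\sigma\qquad\text{on }\oO\times(0,b).
\end{equation}
We compute on $\Gamma_0\times(T_0,b)$. There $\beta=0$ and $\na\varphi=\nu\,\pa_\nu\varphi$. Since $\nu'\ne0$, (\ref{key0}) gives $\na\varphi=0$. The Hessian of $\varphi$ is therefore $(\Delta\varphi)\,\nu\otimes\nu$, and the first equation of (\ref{adj}) gives $\Delta\varphi=\sigma$. The normal derivative of (\ref{key0}) now reads
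$$\sigma\,\nu'=\frac2{\op}\,\sigma\,\pa_\nu\ov'.$$
By (\ref{ND}), $\sigma=0$. But $\sigma=\pa_n\psi_n=\nu_n\pa_\nu\psi_n$ and $\nu_n\ne0$. Hence $Z=\pa_\nu Z=0$ on $\Gamma_0\times(T_0,b)$.

Enlarge $\Omega$ across $\Gamma_0$ to a smooth bounded domain $\widetilde\Omega$, and extend $Z$ by zero. For $T_0<b'<b$, the extension has the regularity required in Lemma \ref{FI} on $\widetilde\Omega\times(T_0,b')$, and it satisfies $|PZ|\le C|\na Z|$. Apply that lemma in $\widetilde\Omega$, with a ball contained in $\widetilde\Omega\setminus\oO$ and with $s$ large. We obtain $Z=0$ for $T_0<t<b'$, and so $Z(T_0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{obs}]
Take $I=[T_0,T_2]$, $B$ and $Y$ from Lemma \ref{red}. Put $\ell=(T_2-T_0)/4$ and $T_1=T_2-\ell$. Let $N$ correspond to $k=17$ in Lemma \ref{red}(c), and write
$$\mathcal O_b(Z)=\|\Pi\bpsi\|_{L^1(\omega\times(0,b))},\qquad\mathcal R(Z)=\|Z(T_0)\|_{C^N(\oO)}.$$
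In case (iii) we set $\mathcal R=0$ instead.

\medskip\noindent{\bf Step 1.} We prove (\ref{obsineq}) with the additional term $\mathcal R$. Let $T_0+2\ell\le a<b\le T_2$. Until $s$ is fixed, all constants are independent of $a$, $b$, $s$ and $Z$. Define
$$M=\sup_{a<t<b}\mu^{15}e^{-\mu\alpha^*}\|Z(t)\|.$$
We claim that $M\le C(\mathcal O_b+\mathcal R)$ for a suitable $s$. We may assume $M>0$. The supremum is then attained at some $\hat t\in(a,b)$. By (\ref{smooth}) with $t'=t+\tau(t)$, and by (\ref{slow}),
\begin{equation}\label{Hj}
\mu^{15}e^{-\mu\alpha^*}\|Z(t)\|_{H^j(\Omega)}\le C_j\,\mu^{5j/8}M,\qquad a<t<b.
\end{equation}
We apply (\ref{gainineq}) with $k=17$ and estimate its three terms.

For $\hat t\le t\le\hat t+\tau(\hat t)$, (\ref{smooth}) with $j=0$ and (\ref{slow}) give $\mu^{15}e^{-\mu\alpha^*}\|Z(t)\|\ge M/C$. Lemma \ref{red}(b) and (\ref{Hj}) with $j=4$ then give $\mu^{15}e^{-\mu\alpha^*}\|Y(t)\|\ge\mu^{-5/2}M/C$ on this interval. Therefore
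\begin{equation}\label{t1}
\int_a^b\mu^{37}e^{-2\mu\alpha^*}\|Y\|^2dt\ge C^{-1}\mu(\hat t)^{37-30-5-5/4}M^2\ge C^{-1}M^2.
\end{equation}
Since $\|Y\|_{H^{18}(\Omega)}\le C\|Z\|_{H^{20}(\Omega)}$, (\ref{Hj}) with $j=20$ gives
\begin{equation}\label{t2}
\int_a^b\mu^4e^{-2\mu\alpha^*}\|Y\|_{H^{18}(\Omega)}^2dt\le CM^2\int_a^b\mu^{4+25-30}dt\le\frac CsM^2.
\end{equation}

For the local term, let $\theta=\alpha_*/(2\alpha^*)$. By the Gagliardo-Nirenberg inequality, there is $N'$ such that
$$\|\Pi\bpsi\|_{C^N(\overline B\times[T_0,t])}\le C\,\mathcal O_b^{1-\theta}\,\|Z\|^\theta_{C^{N'}(\oO\times[T_0,t])}.$$
The constant is uniform for $a<t<b$, because $2\ell\le t-T_0\le4\ell$. The equations express time derivatives of $Z$ through space derivatives. Hence (\ref{smooth}), Sobolev's embedding and (\ref{slow}) yield
$$\|Z\|_{C^{N'}(\oO\times[T_0,t])}\le C\tau(t)^{-C}\|Z(t+\tau(t))\|\le C\mu^Ce^{\mu\alpha^*}M.$$
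By Lemma \ref{red}(c) and the choice of $\theta$,
\begin{equation}\label{t3}
\int_a^b\mu^{37}e^{-2\mu\alpha_*}\|Y\|^2_{H^{17}(B)}dt\le C\big(\mathcal O_b^{2-2\theta}M^{2\theta}+\mathcal R^2\big)\int_a^b\mu^Ce^{-\mu\alpha_*}dt,
\end{equation}
and the last integral is bounded by a constant.

Combining (\ref{gainineq}) with (\ref{t1})--(\ref{t3}), we obtain
$$M^2\le C\big(\mathcal O_b^{2-2\theta}M^{2\theta}+\mathcal R^2\big)+Cs^{-1}M^2.$$
Fix $s$ large, independently of $a$ and $b$. Young's inequality proves the claim. At $t=(a+b)/2$ we have $\mu=16s/(b-t)^4$. Consequently
\begin{equation}\label{weak}
\|Z(t)\|\le Ce^{C/(b-t)^4}\big(\mathcal O_b(Z)+\mathcal R(Z)\big)\qquad\text{if }t<b\le T_2\text{ and }2t-b\ge T_0+2\ell.
\end{equation}
The last condition holds when $t\ge T_1$. This proves the theorem in case (iii).

\medskip\noindent{\bf Step 2.} In cases (i) and (ii), we claim that all solutions of (\ref{adj}) with $b=T_1$ satisfy
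\begin{equation}\label{comp}
\mathcal R(Z)\le C\,\mathcal O_{T_1}(Z).
\end{equation}
Otherwise there are solutions $Z_j$ with $\mathcal R(Z_j)=1$ and $\mathcal O_{T_1}(Z_j)\to0$. By (\ref{weak}), the sequence $Z_j(t)$ is bounded in $L^2(\Omega)$ for each $t\in[T_1-\ell/2,T_1)$. By (\ref{smooth}) and the equations, each derivative of $Z_j$ is then bounded on compact subsets of $\oO\times(0,T_1)$. So a subsequence converges in $C^\infty(\oO\times(0,T_1))$. Its limit $Z$ satisfies the hypotheses of Lemma \ref{UC} and $\mathcal R(Z)=1$, which is impossible.

A solution with final time $b>T_1$ restricts to a solution with final time $T_1$, and $\mathcal O_{T_1}\le\mathcal O_b$. Hence (\ref{weak}) and (\ref{comp}) give (\ref{obsineq}).
\end{proof}

The observation in (\ref{obsineq}) extends over $(0,b)$ rather than $(t,b)$. Accordingly, in contrast with \cite{LTT}, the control that cancels a piece of the source will start to act before that piece appears.

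\begin{proof}[Proof of Theorem \ref{null}]
{\bf Step 1.} Let $\mathcal S(b,t)$ be the evolution operator of (\ref{lin}) with $g=0$ and $\bh=0$. Let $W^{\bh}$ be the solution with $W_0=0$, $g=0$ and control $\bh$. For every solution of (\ref{adj}) and every $W_*\in L^2(\Omega)$,
$$\big(W^{\bh}(b),Z(b)\big)=\int_0^b\!\!\int_\omega\bh\cdot\bpsi,\qquad\big(\mathcal S(b,t)W_*,Z(b)\big)=\big(W_*,Z(t)\big).$$
Let $T_1\le t<b\le T_2$. By Theorem \ref{obs}, the map $\Pi\bpsi\mapsto-(W_*,Z(t))$ is a well defined bounded linear form on a subspace of $L^1(\omega\times(0,b))$. The Hahn-Banach theorem provides a control $\bh=\Pi\bh$, extended by zero outside $\omega\times(0,b)$, such that
\begin{equation}\label{kill}
W^{\bh}(b)+\mathcal S(b,t)W_*=0,\qquad\|\bh\|_{L^\infty(Q)}\le Ce^{C/(b-t)^4}\|W_*\|.
\end{equation}

\medskip\noindent{\bf Step 2.} Let $\kappa=(3/4)^{1/4}$, $t_{-1}=0$, and $t_j=T_2-\ell\kappa^j$ for $j\ge0$. In particular $t_0=T_1$. For $j\ge0$, let $V_j$ solve (\ref{lin}) without control and with source $g\chi_{(t_{j-1},t_j)}$. Its initial value is $W_0$ if $j=0$, and zero otherwise. Put $\Lambda=\|W_0\|_{L^\infty(\Omega)}+\|g\|_{\rho^2}$. By Proposition \ref{wp},
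$$\|V_j\|_{L^\infty(Q)}\le C\Lambda\varepsilon_j,\qquad\text{where }\varepsilon_0=1\text{ and }\varepsilon_j=\rho(t_{j-1})^2\text{ for }j\ge1.$$
Let $\bh_j$ be given by (\ref{kill}) with $t=t_j$, $b=t_{j+1}$ and $W_*=V_j(t_j)$. Then $\widetilde V_j=V_j+W^{\bh_j}$ and $\bh_j$ vanish for $t\ge t_{j+1}$. Since $\rho$ is nonincreasing, Proposition \ref{wp} gives
\begin{equation}\label{piece}
\|\widetilde V_j\|_\rho+\|\bh_j\|_\rho\le C\Lambda\,e^{C_1\kappa^{-4j}}\frac{\varepsilon_j}{\rho(t_{j+1})},
\end{equation}
where $C$ and $C_1$ do not depend on $j$ or $c$. For $j\ge1$,
$$\frac{\varepsilon_j}{\rho(t_{j+1})}=\exp\big(-c\,\ell^{-4}\kappa^{-4j}(2\kappa^4-\kappa^{-4})\big)=\exp\Big(-\frac{c}{6\ell^4}\kappa^{-4j}\Big).$$
Choose $c=6\ell^4(C_1+1)$. The right-hand sides of (\ref{piece}) are then summable. By linearity and Proposition \ref{wp}, $W=\sum_j\widetilde V_j$ is the solution of (\ref{lin}) with control $\bh=\sum_j\bh_j$, and (\ref{cost}) holds.
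\end{proof}

\begin{remark}\label{unif}
In case {\rm(iii)}, neither Lemma \ref{finite} nor (\ref{comp}) is used. The constants then depend on the trajectory only through bounds for its $L^\infty(Q)$ norm and, on $\oO\times[T/2,T]$, for $1/\ou$ and finitely many derivatives of $(\ou,\ov)$. By Theorem \ref{reg}, $C_*$ depends only on $\Omega$, $\omega$, $T$, $\op$ and an upper bound for $\|(\ou,\ov)\|_{L^\infty(Q)}$.
\end{remark}

\section{The proofs of the main results}

\begin{proof}[Proof of Theorem \ref{main}]
Let $W_0=(u_0-\ou_0,\bv_0-\ov_0)$, so that $\|W_0\|_{L^\infty(\Omega)}\le d$. Since $G$ is quadratic, there is $C_2=C_2(n)$ such that
\begin{equation}\label{quad}
\|G(W)-G(\widetilde W)\|_{\rho^2}\le C_2\big(\|W\|_\rho+\|\widetilde W\|_\rho\big)\|W-\widetilde W\|_\rho.
\end{equation}
Set $\delta=1/(8C_2C_*^2)$ and assume $d\le\delta$.

Let $(W^0,\bh^0)=(0,0)$, and let $(W^1,\bh^1)$ be given by Theorem \ref{null} with initial value $W_0$ and $g=0$. For $j\ge1$, let $(W^{j+1}-W^j,\bh^{j+1}-\bh^j)$ be given by the same theorem with initial value zero and $g=G(W^j)-G(W^{j-1})$. Then $W^{j+1}$ solves (\ref{lin}) with data $W_0$, $G(W^j)$ and $\bh^{j+1}$. We claim that
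$$d_j:=\|W^{j+1}-W^j\|_\rho+\|\bh^{j+1}-\bh^j\|_\rho\le2^{-j}C_*d.$$
For $j=0$ this is (\ref{cost}). If it holds for all indices less than $j$, then $\|W^j\|_\rho$ and $\|W^{j-1}\|_\rho$ are at most $2C_*d$. By (\ref{cost}) and (\ref{quad}),
$$d_j\le4C_2C_*^2\,d\,d_{j-1}\le\tfrac12d_{j-1},$$
and the claim follows.

Thus $(W^j,\bh^j)$ converges in the norm $\|\cdot\|_\rho$ to a pair $(W,\bh)$ with $\bh=\Pi\bh$ and $\|W\|_\rho+\|\bh\|_\rho\le2C_*d$. By Proposition \ref{wp}, $W$ solves (\ref{lin}) with $g=G(W)$. Hence $(u,\bv)=(\ou,\ov)+W$ is a solution of (\ref{sys}).

Since $\rho\le1$, we have $\|\bh\|_{L^\infty(Q)}\le2C_*d$. Since $\rho=0$ on $[T_2,T]$, the solution coincides with the trajectory on this interval, and in particular at time $T$. If $u_0\ge0$, then $u\ge0$ by Lemma \ref{pos}. The statement on the constants in case (iii) follows from Remark \ref{unif}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
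We may assume that $\Omega=\{|x|<R\}$. Choose $\lambda>0$ such that $\sqrt\lambda R$ is a zero of the Bessel function $J_{n/2}$, and let $f(x)=|x|^{-n/2}J_{n/2}(\sqrt\lambda|x|)$. This function is smooth and radial, it vanishes on $\Gamma$, and $-\Delta(x_if)=\lambda x_if$ for each $i$. Take orthonormal vectors $\mathbf a,\mathbf b\in E^\perp$ and put
$$\bw(x)=f(x)\big((\mathbf a\cdot x)\mathbf b-(\mathbf b\cdot x)\mathbf a\big).$$
Then $\bw\not\equiv0$, $-\Delta\bw=\lambda\bw$, $\na\cdot\bw=0$, $\bw=0$ on $\Gamma$, and $\bw(x)\in E^\perp$ for all $x$.

Test the second equations of (\ref{sys}) and (\ref{free}) with $\bw$. The gradient terms and the control term vanish, so
$$\frac d{dt}\int_\Omega(\bv-\ov)\cdot\bw\,dx=-\lambda\int_\Omega(\bv-\ov)\cdot\bw\,dx.$$
At time $T$ the integral equals $\varepsilon e^{-\lambda T}\|\bw\|^2\ne0$. Therefore $\bv(\cdot,T)\ne\ov(\cdot,T)$.
\end{proof}

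\end{document}
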